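# Finite-size spectra and a sharp bound on information filtering in populations of escape-noise neurons with convex adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptation makes the firing of a neuron depend on its entire spike history, a dependence that finite-size population theories replace by a quasi-renewal approximation. Here we keep the full history. We consider neurons with exponential escape noise, absolute refractoriness, and a nonnegative, exponentially decaying adaptation kernel of any strength. For densely connected populations in a linearly stable asynchronous state, driven by a weak signal, we prove that the fluctuations are asymptotically Gaussian and find their exact limiting spectrum. If the kernel is convex, the limiting signal-to-noise ratio of a single population never exceeds $\pi^2/6$ times its value at zero frequency, and this constant is optimal. One population can therefore be a band-pass information filter, but only of limited contrast. No such bound holds without convexity, or when one of two coupled populations is read out. The proof rests on a sharp variance inequality for functions of independent exponential variables.

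## I. Introduction

A neuronal population has finitely many members, so its activity fluctuates. These fluctuations determine which frequencies of a stimulus can be read out reliably.

Finite-size spectra have been calculated with integral equations [2], linear response theory [3] and population densities [4]. Central limit theorems are known for several spiking models [5–7]. They concern times that stay fixed as the network grows, and neurons that remember at most their own last spike.

Adapting neurons remember all their spikes. Their infinite-size limit is understood rigorously [8]. For finite size, Deger, Schwalger, Naud and Gerstner [1] used the quasi-renewal approximation [9] to obtain a Gaussian population equation and its spectral density. This approximation, which comes without an error bound, also underlies the later mesoscopic theory [10]. Ref. [1] concluded that band-pass information filtering is impossible in a single population, and demonstrated it numerically in a chain of six populations. In other neuron models, band-pass filtering has since been obtained from subthreshold resonance [11] and from positive interval correlations [12].

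Here we improve both the spectral formula and the filtering result of Ref. [1], for its escape-noise model in the asynchronous state with weak signals. We first derive the limiting spectrum without any renewal approximation. The error bound holds for times exponentially long in the network size.

We then determine how strongly a single population can filter information. Known fluctuation–response inequalities [13–15] bound the noise from below by the response. Our main result is a reverse inequality at zero frequency for convex kernels, with the optimal constant $\pi^2/6$. To our knowledge, no such bound independent of the strength and time scales of adaptation was known.

Section II introduces the model and states the results on spectra and information filtering. The appendices contain the proofs of the theorems.

## II. Results

### A. Dynamics of coupled adapting neurons

There are $K$ populations of sizes $N_k=\nu_kN$, with fixed $\nu_k>0$. Neuron $i$ has spike train $s_i(t)=\sum_n\delta(t-t_i^n)$, and the population activities are $A_k=N_k^{-1}\sum_{i\in k}s_i$. A neuron of population $k$ fires with hazard

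$$\rho_i(t)=c_k\exp\Big[h_i(t)-\sum_{t_i^n<t}\eta_k(t-t_i^n)\Big],\qquad h_i=\kappa_k*\Big(\sum_jw_{ij}s_j+N^{-1/2}m_kI\Big).\tag{1}$$

The signal $I$ is unit Gaussian white noise, and the factor $N^{-1/2}$ puts it on the scale of the finite-size noise. The membrane filter is $\kappa_k(t)=\tau_m^{-1}e^{-(t-\tau_s)/\tau_m}$ for $t>\tau_s\ge0$, and zero otherwise. Time constants may depend on $k$.

We write $\tilde f(\omega)=\int f(t)e^{-i\omega t}dt$ and $\zeta=\pi^2/6$. The positive constants $C,\gamma$ may change from line to line, but do not depend on $N$ or on time.

**(H1)** Each kernel $\eta$ equals $+\infty$ on $[0,\tau]$, where $\tau>0$, and satisfies $0\le\eta(t)\le Ce^{-\gamma t}$ for $t>\tau$.

We call $\eta$ *convex* if it is convex on $(\tau,\infty)$. Every finite positive sum of decaying exponentials is convex, including the kernel of Ref. [1].

**(H2)** For $i\in k$ and $j\in l$, $w_{ij}=J_{kl}/N_l+\Delta_{ij}$ with $\mathbf J$ fixed. Here $\sum_{j\in l}\Delta_{ij}=0$, $|\Delta_{ii}|\le C/N$, and the operator norm satisfies $\|\Delta\|\le CN^{-1/2}$.

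This covers full connectivity. It also covers, with probability tending to one, the random networks of Ref. [1], in which each neuron samples a fixed fraction of each population. Indeed, the centered rows of $Nw$ are then independent sub-Gaussian vectors, so the centered matrix has norm $O(\sqrt N)$ [16].

### B. Adaptation without a renewal approximation

Consider an isolated neuron with constant input. Its history $X(t)$ is the set of ages of its spikes before $t$. With history $x$, its hazard is

$$\lambda(x)=\bar c\,\exp\Big[-\sum_{a\in x}\eta(a)\Big].\tag{2}$$

It has a unique stationary state, with average $\langle\cdot\rangle_0$ and rate $r=\langle\lambda\rangle_0$. Let $r(t|x)$ be its expected rate at time $t$ given the initial history $x$, and let $x^+$ be $x$ with a spike added at age zero. The mean effect of that spike is

$$\Psi(t,x)=\delta(t)+\psi(t,x),\qquad \psi(t,x)=r(t|x^+)-r(t|x).\tag{3}$$

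We set $\psi=0$ for $t\le0$ and for refractory $x$. Every spike train that respects the refractory period obeys the exact integral equation (Appendix A)

$$s(t)=r+\int\Psi\big(t-t',X(t')\big)\,\big[s(t')-\lambda(X(t'))\big]\,dt'.\tag{4}$$

The linear response and the spike-train spectrum of the stationary neuron are

$$\tilde R(\omega)=\langle\lambda\tilde\Psi(\omega,\cdot)\rangle_0,\qquad S(\omega)=\langle\lambda|\tilde\Psi(\omega,\cdot)|^2\rangle_0.\tag{5}$$

Representations of this kind are known for Markovian and non-Markovian jump processes [14,15].

### C. Fluctuations in the asynchronous state

Let $\mathbf R$ and $\mathbf K$ be the diagonal matrices with entries $R_k$ and $\kappa_k$.

**(H3)** There are rates $r_k$ such that the isolated neuron with $\bar c_k=c_k\exp(\sum_lJ_{kl}r_l)$ has stationary rate $r_k$. At this state, $\det(\mathbf 1-\tilde{\mathbf R}\tilde{\mathbf K}\mathbf J)\ne0$ for $\operatorname{Im}\omega\le0$.

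This is linear stability; the coupling need not be weak. For $t\le0$ we let the neurons be stationary isolated neurons, independent of each other and of $I$. Afterwards they follow Eq. (1).

Put $\tilde{\mathbf B}=(\mathbf 1-\tilde{\mathbf R}\tilde{\mathbf K}\mathbf J)^{-1}$. Let $\xi_k$ be centered stationary Gaussian noises with spectra $S_k/\nu_k$, independent of each other and of $I$. Define

$$\vec{\mathcal A}=\mathbf B*(\vec\xi+\mathbf R*\mathbf K*\vec mI),\tag{6}$$

whose spectral density is

$$\tilde{\mathbf B}\Big[\operatorname{diag}(S_k/\nu_k)+\tilde{\mathbf R}\tilde{\mathbf K}\vec m\vec m^{T}\tilde{\mathbf K}^\dagger\tilde{\mathbf R}^\dagger\Big]\tilde{\mathbf B}^\dagger.\tag{7}$$

**Theorem 1.** *Assume (H1)–(H3). For bounded real functions $f_0,\dots,f_K$ with compact support in $[0,\infty)$, let*

$$Y_N(t)=\int\Big[f_0(t')I(t+t')+\sum_kf_k(t')\sqrt N\big(A_k(t+t')-r_k\big)\Big]dt'.$$

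*Let $Y$ be the same functional with $\mathcal A_k$ in place of $\sqrt N(A_k-r_k)$. Then*

$$|\langle Y_N(t)^2\rangle-\langle Y^2\rangle|\le C(N^{-1/2}+e^{-\gamma t})\qquad\text{for }0\le t\le e^{\gamma N}.$$

*Moreover, $Y_N(t)$ converges in law to $Y$ as $N,t\to\infty$ in this range.*

In Ref. [1], adaptation appears as a self-coupling of an associated renewal model. In Eq. (7) it enters exactly, through $R$ and $S$.

### D. Fluctuations and response at zero frequency

Define the efficiency of a neuron by

$$q(\omega)=\frac{|\tilde R(\omega)|^2}{r\,S(\omega)},\tag{8}$$

with $q=0$ if $S=0$. The Cauchy–Schwarz inequality applied to Eq. (5) gives the known bound $q\le1$ [13,14]. As $\omega\to\infty$, $\tilde\Psi\to1$ boundedly, so $\tilde R\to r$, $S\to r$ and $q\to1$.

**Theorem 2.** *Assume (H1). Then $S(0)>0$, and the following hold.*

*(a) $q(0)=1$ if and only if $\eta=0$ almost everywhere on $(\tau,\infty)$.*

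*(b) If $\eta$ is convex, then $q(0)\ge6/\pi^2$.*

*(c) Let $\eta(t)=J_ae^{-t/\tau_a}$ for $t>\tau$, with $\tau$ and $\tau_a$ fixed. One can choose $\bar c$ depending on $J_a$ so that, as $J_a\to\infty$, the rate has a positive limit, $\tilde R(0)\to0$ and $q(0)\to6/\pi^2$.*

*(d) Over all nonincreasing kernels and all $\bar c$, the infimum of $q(0)$ is zero.*

For convex kernels, the slope of the rate–input curve thus fixes the Fano factor $S(0)/r$ up to an optimal factor:

$$\Big(\frac{d\log r}{dh}\Big)^2\le\frac{S(0)}r\le\frac{\pi^2}6\Big(\frac{d\log r}{dh}\Big)^2.\tag{9}$$

To prove (b), we write the $n$th spike time as a function of the independent exponential variables that drive the neuron. For convex $\eta$, this function is concave in the variables and convex in their logarithms. We then apply the following inequality.

**Theorem 3.** *Let $F:(0,\infty)^n\to\mathbb R$ be concave and coordinatewise nondecreasing, and let $F(e^{y_1},\dots,e^{y_n})$ be convex in $y$. For independent unit exponential variables $E_1,\dots,E_n$,*

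$$\operatorname{Var}F(E)\le\frac{\pi^2}6\sum_{k=1}^n\operatorname{Cov}(F(E),E_k)^2.\tag{10}$$

Equality holds for $F=\sum_k\log E_k$, since $\operatorname{Var}\log E_k=\pi^2/6$ and $\operatorname{Cov}(\log E_k,E_k)=1$.

### E. Information filtering

Let $\Gamma(\omega)$ be the largest coherence between $I$ and a linear combination of the $\mathcal A_k$. For $K=1$ this is the coherence studied in Ref. [1]. Since $\tilde{\mathbf B}$ is invertible, it drops out, and the signal-to-noise ratio is

$$\frac{\Gamma(\omega)}{1-\Gamma(\omega)}=\sum_k\nu_km_k^2r_k\,|\tilde\kappa_k(\omega)|^2q_k(\omega).\tag{11}$$

**Corollary.** *Assume (H1)–(H3) and $\vec m\ne0$.*

*(i) If all kernels are convex, then*

$$\sup_\omega\frac{\Gamma(\omega)}{1-\Gamma(\omega)}\le\frac{\pi^2}6\,\frac{\Gamma(0)}{1-\Gamma(0)}.\tag{12}$$

*The constant is optimal at each value of $\Gamma(0)\in(0,1)$, already for one population with an exponential kernel.*

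*(ii) Let $K=1$. Fix $\bar c$ and a kernel that is not almost everywhere zero on $(\tau,\infty)$. For sufficiently small $\tau_m$, the coherence is band-pass: $\sup\Gamma>\Gamma(0)$ and $\Gamma(\infty)=0$.*

*(iii) For every $\epsilon>0$, one population with a suitable nonincreasing, nonconvex kernel has coherence below $\epsilon$ at zero frequency and above $1-\epsilon$ at another frequency. The same can be achieved by reading out only the second of two populations with exponential kernels.*

*Proof.* We have $|\tilde\kappa|^2=(1+\omega^2\tau_m^2)^{-1}\le1$ and, for convex kernels, $q(\omega)\le1\le\zeta q(0)$. This gives Eq. (12).

For $K=1$, taking first $\omega$ large and then $\tau_m$ small brings $|\tilde\kappa|^2q$ arbitrarily close to one. Theorem 2(a) now gives (ii). With $\mathbf J=0$ and a suitable $m_1$, parts (c) and (d) give optimality in (i) and the first claim of (iii).

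For the second claim, let $m_2=0$ and let $J_{21}$ be the only nonzero coupling, so that (H3) holds. The signal-to-noise ratio of $\mathcal A_2$ is

$$\frac{m_1^2\,|J_{21}\tilde R_2\tilde\kappa_2\tilde R_1\tilde\kappa_1|^2}{S_2/\nu_2+|J_{21}\tilde R_2\tilde\kappa_2|^2S_1/\nu_1}.$$

Fix $\eta_2$ and $\bar c_2$, and take population 1 from Theorem 2(c). At $\omega=0$ the ratio tends to zero as $J_a\to\infty$. For each $J_a$, taking $\omega$ large and then $\tau_m$ small gives $\tilde R_k,S_k\to r_k$ and $|\tilde\kappa_k|\to1$. The resulting ratio is bounded below uniformly in large $J_a$. Rescaling $m_1$ finishes the proof. ∎

## III. Conclusions

Recurrent coupling cancels from the coherence of a single population, as found in Ref. [1], but adaptation does not. With a fast membrane it creates a pass band, whose gain in signal-to-noise ratio is at most $\pi^2/6$ for convex kernels. The same bound holds for any number of populations read out jointly. With convex kernels, stronger filtering therefore requires a readout that discards information.

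Our results assume exponential escape noise, dense connectivity and weak signals near a stable asynchronous state. We have not treated the strong time-dependent stimuli also considered in Ref. [1], and the lower bound on $q$ concerns zero frequency only.

## Appendix A: Loss of memory and derivation of Eq. (4)

Call a bounded function $\varphi$ of the history *local* if $|\varphi(x)-\varphi(x')|\le Ce^{-\gamma\ell}$ whenever $x$ and $x'$ agree on ages below $\ell$. Spikes are at least $\tau$ apart, so $\lambda$ is local by (H1). Write $P_t\varphi(x)=\langle\varphi(X(t))\mid X(0)=x\rangle$.

Drive two neurons, started from such $x,x'$, by the same Poisson noise, as in Ref. [17]. Until the first mismatch $T$ between their spikes, mismatches occur at rate at most $Ce^{-\gamma(\ell+t)}$. Hence $\Pr(T<\infty)$ is at most $Ce^{-\gamma\ell}$ and is bounded away from one. Also $\Pr(t<T<\infty)\le Ce^{-\gamma t}$.

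For small $\gamma'>0$, $\langle e^{\gamma'T}1_{T<\infty}\rangle$ is therefore uniformly below one. Restarting at each mismatch shows that the last mismatch has a uniform exponential tail. Neurons started in the remote past consequently converge to a unique stationary process.

For local $\varphi$, the difference $|P_t\varphi(x)-P_t\varphi(x')|$ is bounded both by $Ce^{-\gamma t}$ and by $Ce^{-\gamma\ell}$. Taking the geometric mean,

$$|P_t\varphi(x)-P_t\varphi(x')|\le Ce^{-\gamma(t+\ell)},\qquad|P_t\varphi-\langle\varphi\rangle_0|\le Ce^{-\gamma t}.\tag{A1}$$

In particular, $e^{\gamma t}\psi(t,\cdot)$ is bounded and local, uniformly in $t$.

Put $\nabla\varphi(x)=\varphi(x^+)-\varphi(x)$. Along any spike train, the function $t'\mapsto P_{t-t'}\varphi(X(t'))$ jumps by $\nabla P_{t-t'}\varphi$ at spikes. Between spikes its derivative is $-\lambda\nabla P_{t-t'}\varphi$, by the backward equation. Therefore

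$$\varphi(X(t))=\langle\varphi\rangle_0+\int_{t'<t}\nabla P_{t-t'}\varphi(X(t'))\,\big[s(t')-\lambda(X(t'))\big]dt'.\tag{A2}$$

Taking $\varphi=\lambda$ and adding $s-\lambda$ gives Eq. (4).

For the isolated neuron, $dM=(s-\lambda)dt$ is a martingale increment of variance $\lambda\,dt$, which gives $S$ in Eq. (5). Now let the hazard be $\lambda e^{u(t)}$ with a small deterministic $u$. By Eq. (A2), averages of local functions change by $O(\|u\|_\infty)$. Equation (4) then gives $\langle s\rangle=r+R*u+O(\|u\|_\infty^2)$. Thus $R$ is the linear response, and $\tilde R(0)=dr/dh$.

Finally, let $\Psi_0=\tilde\Psi(0,\cdot)$ and let $n(t)$ count the spikes in $(0,t]$. Integrating Eq. (4) gives

$$n(t)-rt=\int_0^t\Psi_0(X)\,dM+O(1),\tag{A3}$$

with a deterministic bound on the error. Integrating Eq. (A2) likewise gives, for every integrable stopping time $T$,

$$\Big\langle\int_0^T\varphi(X)\,dt\Big\rangle=\langle\varphi\rangle_0\langle T\rangle+O(1).\tag{A4}$$

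## Appendix B: Detailed proof of Theorem 1

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

For $i\in k$, split the input as $h_i=\sum_lJ_{kl}r_l+U_k+z_i$, where

$$U_k=\kappa_k*\Big[\sum_lJ_{kl}(A_l-r_l)+N^{-1/2}m_kI\Big],\qquad z_i=\sum_j\Delta_{ij}y_j.$$

Here $y_j=\kappa_k*s_j-r_l$, for $j\in l$, is a centered local function of $X_j$. By (H2), $|z|\le C$ deterministically.

Let $\sigma=\inf\{t\ge0:|\vec U(t)|>\epsilon\}$, with $\epsilon\le1$ chosen below. Put

$$\hat U=U\,1_{0<t\le\sigma},\qquad v_i=(e^{U_k+z_i}-1)\,1_{0<t\le\sigma}.$$

By left continuity, $|\hat U|\le\epsilon$. Also $|v|\le C(1+\sqrt N|\hat U|)$. We work with the network whose hazards are $\lambda(X_i)(1+v_i)$. These are bounded, and this network agrees with the original one up to $\sigma$. Let $M_i$ be its compensated spike counts.

Equation (A2) gives $\varphi(X_i(t))=\langle\varphi\rangle_0+\beta_i+\delta_i$, with

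$$\beta_i=\int_{t'<t}\nabla P_{t-t'}\varphi\,dM_i,\qquad|\delta_i|\le C\int_{t'<t}e^{-\gamma(t-t')}|v_i|\,dt'.\tag{B1}$$

By refractoriness, $\beta_i$ and its partial integrals are bounded.

Bernstein's inequality [18] bounds the $L^p$ norm of a centered martingale by $C(\sqrt{pV}+pb)$, if its predictable variation is at most $V$ and its jumps are at most $b$. With $u_p=\sup_t\|\hat U(t)\|_p$ and $2\le p\le N$, we obtain

$$\Big\|N_k^{-1}\sum_{i\in k}\varphi(X_i(t))-\langle\varphi\rangle_0\Big\|_p\le C\big(\sqrt{p/N}+u_p\big).\tag{B2}$$

*Step 1: the population equation.* Averaging Eq. (4) gives $A_k-r_k=\xi_k^N+R_k*\hat U_k+\varepsilon_k$, where

$$\xi_k^N(t)=\frac1{N_k}\sum_{i\in k}\int\Psi(t-t',X_i(t'))\,dM_i(t'),$$

$$\varepsilon_k(t)=e[\lambda](t)+\int_0^\infty e[\lambda\psi(t',\cdot)](t-t')\,dt',$$

and $e[\varphi]=N_k^{-1}\sum_{i\in k}\varphi(X_i)v_i-\langle\varphi\rangle_0\hat U_k$. This error vanishes outside $(0,\sigma]$. Inside, expanding $v_i$ gives

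$$e[\varphi]=\frac{\hat U_k}{N_k}\sum_{i\in k}\big[\varphi(X_i)-\langle\varphi\rangle_0\big]+\frac1{N_k}\sum_{i\in k}\varphi(X_i)z_i+O(\hat U_k^2+N^{-1}).\tag{B3}$$

Hence $\|\varepsilon_k(t)\|_p\le C(\sqrt{p/N}+\epsilon u_p)$.

The determinant in (H3) is analytic and tends to one at infinity in a slightly larger half-plane. It therefore has no zeros for $\operatorname{Im}\omega\le\gamma$. The Paley–Wiener theorem [19] states that an integrable causal matrix kernel $\mathbf G$ has an integrable causal resolvent if $\det(\mathbf 1-\tilde{\mathbf G})\ne0$ for $\operatorname{Im}\omega\le0$. Applied with the weight $e^{\gamma t}$, it shows that $\mathbf B$ is a delta function plus a causal, exponentially decaying kernel. Up to time $\sigma$, therefore,

$$\vec A-\vec r=\mathbf B*\Big[\vec\xi^N+N^{-1/2}\mathbf R*\mathbf K*\vec mI+\vec\varepsilon-\mathbf R*(\vec U1_{t\le0})\Big].\tag{B4}$$

Insert this into the definition of $U$. The martingale term, the Gaussian terms and the term from the independent neurons at $t\le0$ each have $L^p$ norm at most $C\sqrt{p/N}$. Thus $u_p\le C\sqrt{p/N}+C\epsilon u_p$, with $C$ independent of $\epsilon$ and $p$. Fixing $\epsilon$ small gives

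$$u_p\le C\sqrt{p/N}.\tag{B5}$$

*Step 2: the exit time.* Taking $p$ to be a small multiple of $N$ gives $\Pr(|\hat U(t)|>\epsilon/2)\le Ce^{-\gamma N}$. The same holds for $U(0)$.

Over an interval of length $b$, the recurrent part of $U_k$ changes by at most $Cb$, plus $C/N$ times the number of spikes in the delayed interval. That number is dominated by a Poisson variable of mean $CNb$. The signal part is $N^{-1/2}$ times an Ornstein–Uhlenbeck process. For small fixed $b$, the oscillation of $U$ thus exceeds $\epsilon/2$ with probability at most $Ce^{-\gamma N}$. A union bound over a grid gives

$$\Pr(\sigma\le t)\le C(1+t)e^{-\gamma N}.\tag{B6}$$

*Step 3: the error is of order $1/N$.* By Eqs. (B2) and (B5) with $p=4$, the first and last terms of Eq. (B3) are $O(1/N)$ in $L^2$.

For the middle term, use Eq. (B1) to write $y=\beta'+\delta'$ and $\varphi(X_i)=\alpha_i+\delta_i$, with $\alpha_i=\langle\varphi\rangle_0+\beta_i$. Set $\alpha_i=\delta_i=0$ outside population $k$. We must bound $(\alpha+\delta)^T\Delta(\beta'+\delta')$.

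The terms containing $\delta$ or $\delta'$ are at most $C\sqrt N\|\Delta\|(|\delta|+|\delta'|)$, which is $O(1)$ in $L^2$. To $\alpha^T\Delta\beta'$ we apply the product rule in the upper limit of integration. This gives a martingale with predictable variation at most

$$C\int_{t'<t}e^{-\gamma(t-t')}\big(|\Delta\beta'|^2+|\Delta^T\alpha|^2\big)\,dt'\le C,$$

plus a covariation term. Distinct neurons never fire together, so the latter is $\sum_i\Delta_{ii}[\beta_i,\beta_i']=O(1)$. Hence $\|\varepsilon_k(t)\|_2\le C/N$.

*Step 4: the limit.* Suppose $\sigma$ lies beyond the observation window. By Eq. (B4), $Y_N(t)$ then equals

$$\mathcal M=\int g_0(t'-t)I(t')\,dt'+\sum_k\frac{\sqrt N}{N_k}\sum_{i\in k}\int G_k(t'-t,X_i(t'))\,dM_i(t'),$$

up to an error of $L^2$ norm at most $C(N^{-1/2}+e^{-\gamma t})$. Here the deterministic functions $g_k$ are defined by $Y=\int(g_0I+\sum_kg_k\xi_k)$, and

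$$G_k(t',x)=\int g_k(t'+t'')\Psi_k(t'',x)\,dt''.$$

These functions vanish for large positive $t'$. They decay exponentially as $t'\to-\infty$, as do the locality constants of $G_k$.

By Eqs. (B2) and (B5), the predictable variation of $\mathcal M$ differs by $O(N^{-1/2})$ in $L^1$ from

$$\int g_0^2\,dt'+\sum_k\nu_k^{-1}\int\langle\lambda G_k^2\rangle_0\,dt'=\langle Y^2\rangle.$$

The equality follows from Plancherel's theorem and Eq. (5).

Centered martingales with uniformly vanishing jumps, whose predictable variations converge in probability to a constant, converge to the corresponding Gaussian law [20]. This applies to $\mathcal M$, whose jumps are $O(N^{-1/2})$.

Finally, $\|\mathcal M\|_4\le C$, and refractoriness gives $\|Y_N(t)\|_4\le C\sqrt N$. After decreasing $\gamma$, Eq. (B6) makes the contribution of an early exit exponentially small for $t\le e^{\gamma N}$. ∎

## Appendix C: Detailed proof of Theorem 2

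### 1. Part (a)

If $q(0)=1$ or $S(0)=0$, Eq. (5) forces $\Psi_0$ to equal a constant $b$ almost surely on $\{\lambda>0\}$. For the stationary neuron, Eq. (A3) then gives almost surely

$$\Big|(1-b)n(t)+b\int_0^t\lambda\,dt'-rt\Big|\le C.$$

Fix a typical past. Every spike configuration in $(\tau,t)$ with gaps exceeding $\tau$ has positive likelihood, and the integral is continuous in the spike times. The bound therefore holds for all these configurations.

The empty configuration gives $b\bar c=r$. Thus $b\ne0$, which proves $S(0)>0$. A configuration with period $L>\tau$ gives

$$\frac{1-b}{b\bar c}=\tau+\int_\tau^L\Big[1-e^{-\sum_{j\ge0}\eta(t+jL)}\Big]dt.$$

The integral is independent of $L$ and tends to zero as $L\downarrow\tau$. Hence it vanishes for all $L$, and $\eta=0$ almost everywhere on $(\tau,\infty)$. Conversely, in that case all non-refractory histories have the same future law, so $\Psi_0$ is constant on them and $q(0)=1$.

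### 2. Spike times and spectra

Start the neuron with a single spike at $t_0=0$, and call the later spike times $t_1,t_2,\dots$. By time rescaling [21], the variables $E_k=\int_{t_{k-1}}^{t_k}\lambda\,dt$ are independent unit exponentials. By (H1), $t_k-t_{k-1}\le\tau+CE_k$. We claim that

$$\frac{\langle t_n\rangle}n\to\frac1r,\qquad\frac{\operatorname{Var}t_n}n\to\frac{S(0)}{r^3},\qquad\frac1n\sum_{k\le n}\Big[\operatorname{Cov}(t_n,E_k)-\frac{\tilde R(0)}{r^2}\Big]^2\to0.\tag{C1}$$

The first two limits follow from Eq. (A3) at time $t_n$, the martingale isometry, and Eq. (A4) with $\varphi=\lambda\Psi_0^2$.

For the third, note that $1-E_k=\int_{(t_{k-1},t_k]}dM$. The isometry gives

$$r\operatorname{Cov}(t_n,E_k)=b_k+\epsilon_{nk},\qquad b_k=\Big\langle\int_{t_{k-1}}^{t_k}\lambda\Psi_0\,dt\Big\rangle=\langle\Psi_0(X(t_k))\rangle.$$

The errors come from the bounded term in Eq. (A3), so $\sum_k\epsilon_{nk}^2\le C$ by Bessel's inequality.

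To see that $b_k$ converges, couple two neurons interval by interval, restarting their clocks at each spike. If their last $j$ intervals agree, the next ones agree with probability at least $\exp(-Ce^{-\gamma j})$. As in Appendix A, the index of the last mismatch has a uniform exponential tail. Since $\Psi_0$ is local, $|b_{k+m}-b_k|\le Ce^{-\gamma k}$.

Equation (A4) gives $\sum_{k\le n}b_k=n\tilde R(0)/r+O(1)$, which identifies the limit and proves Eq. (C1). In particular,

$$q(0)=\lim_{n\to\infty}\operatorname{Corr}\Big(t_n,\sum_{k\le n}E_k\Big)^2.\tag{C2}$$

### 3. Part (b)

We show that $t_n=F(E_1,\dots,E_n)$ satisfies the hypotheses of Theorem 3.

Let $g=e^{-\eta}$ on $(\tau,\infty)$ and $g=0$ elsewhere. For convex $\eta$, the function $g$ is log-concave and nondecreasing. The spike times solve

$$E_k=\Lambda_k(t_0,\dots,t_k):=\int_{-\infty}^{t_k}\lambda_k(t)\,dt,\qquad\lambda_k(t)=\bar c\prod_{j<k}g(t-t_j).$$

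Prékopa's theorem [22] states that marginals of log-concave functions are log-concave. Convolving $g$ with a smooth log-concave density supported on $[0,\epsilon]$ therefore preserves both of its properties. The resulting spike times converge as $\epsilon\to0$, and the hypotheses on $F$ pass to pointwise limits. We may thus assume that $g$ is smooth.

*Monotonicity and convexity.* The function $\Lambda_k$ increases in $t_k$ and is nonincreasing in the earlier times. It is log-concave by Prékopa's theorem. Hence $t_k$ is a nondecreasing function of $(t_0,\dots,t_{k-1},\log E_k)$, with the convex epigraph $\{\log\Lambda_k\ge\log E_k\}$. By composition, $F$ is nondecreasing and convex in $\log E$.

*Concavity.* Write $\partial_j=\partial/\partial t_j$. The function $p=g'/g$ is nonnegative and nonincreasing on $(\tau,\infty)$. For $0\le i<j\le n$ and every $k$,

$$\partial_i\partial_j\Lambda_k\le-p(t_j-t_i)\,\partial_j\Lambda_k.\tag{C3}$$

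Both sides vanish for $k<j$, and they are equal for $k=j$. For $k>j$, the left side is $\int^{t_k}\lambda_k(t)p(t-t_i)p(t-t_j)\,dt$, and the inequality follows from $p(t-t_i)\le p(t_j-t_i)$.

Let $F_k=\partial F/\partial E_k\ge0$ and $Q_{ij}=\sum_kF_k\,\partial_i\partial_j\Lambda_k$ for $0\le i,j\le n$. Differentiating $F(\Lambda_1,\dots,\Lambda_n)=t_n-t_0$ gives

$$\sum_kF_k\,\partial_j\Lambda_k=\delta_{jn}\qquad(j\ge1).$$

By Eq. (C3), the off-diagonal entries of $Q$ are nonpositive. Its row sums vanish, because each $\Lambda_k$ is invariant under a common shift of all times. Thus

$$v^TQv=-\sum_{i<j}Q_{ij}(v_i-v_j)^2\ge0.$$

A second differentiation gives $\Lambda'^TF''\Lambda'=-Q$. The Jacobian with respect to $t_1,\dots,t_n$ is triangular and invertible, so $F$ is concave.

Theorem 3 and Eq. (C1) now yield $S(0)/r^3\le\zeta\tilde R(0)^2/r^4$, which is (b).

### 4. Part (c)

Set $\tau_a=1$ and $J=J_a$. Let $\mathcal I(y)=\int_y^\infty e^{-x}dx/x$. Fix $0<\theta<e^{-\tau}$ and choose $\bar c=1/\mathcal I(\theta J)$.

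Let $y_k$ be the accumulated adaptation just before $t_k$. Then $y_k=(y_{k-1}+J)e^{-(t_k-t_{k-1})}\le CJ$, so

$$t_n=\sum_{k=1}^n\log(1+J/y_k)+O(1).$$

The variables $Z_k=\bar c\,\mathcal I(y_k)$ form a Markov chain with

$$Z_k=E_k+\bar c\,\mathcal I\big((y_{k-1}+J)e^{-\tau}\big).$$

The last term is at most $\epsilon_J=\mathcal I(Je^{-\tau})/\mathcal I(\theta J)$, which tends to zero. Any two transition laws therefore differ by at most $\epsilon_J$ in total variation.

Regard $y$ as a function of $Z=\bar c\,\mathcal I(y)$, and put

$$\Phi(Z)=\theta(1+\theta)J\log\frac{1+J/y}{1+1/\theta},\qquad\text{so that}\qquad Z\Phi'(Z)=\frac{\theta(1+\theta)J^2}{y+J}\,e^y\mathcal I(y).$$

The function $ye^y\mathcal I(y)=-dy/d\log Z$ is at most one and tends to one as $y\to\infty$. Hence $|y-\theta J|\le|\log Z|$, and $Z\Phi'\to1$ locally uniformly as $J\to\infty$.

Also $Z\Phi'\le2\max(1,Z)$. For $Z\le1$ this follows from $y\ge\theta J$. For $Z\ge1$ it follows from $e^y\mathcal I(y)\le Ze^{\theta J}\mathcal I(\theta J)$.

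Since $\Phi(1)=0$, dominated convergence gives $|\Phi(Z_k)-\log E_k|\le d_J(E_k)$ with $\|d_J(E_k)\|_2\to0$. For $\epsilon_J\le1/2$, contraction in total variation bounds the covariance of these errors at lag $j$ by $C2^{-j}\|d_J\|_2^2$. Their sum thus has variance at most $Cn\|d_J\|_2^2$.

Equations (C1) and (C2) now give $1/r\to\log(1+1/\theta)$, $\tilde R(0)=O(1/J)$, and

$$q(0)\to\operatorname{Corr}(\log E_1,E_1)^2=6/\pi^2.$$

### 5. Part (d)

Take $\eta=J$ on $(\tau,2\tau]$ and zero afterwards, with $\bar c=ae^J/\tau$. The intervals are independent and equal

$$\tau+\frac\tau a\big[\min(E_k,a)+e^{-J}(E_k-a)_+\big].$$

By Eq. (C2), as $J\to\infty$,

$$q(0)\to\operatorname{Corr}(\min(E_1,a),E_1)^2=\tfrac34a+O(a^2).$$

Now let $a\to0$. ∎

## Appendix D: Detailed proof of Theorem 3

Notation in this appendix is independent of the preceding ones. Brackets denote averages over independent unit exponential variables. We prove two inequalities in one variable and combine them with a trace inequality.

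### 1. Laguerre expansions

Expand a polynomial as $f=\sum_mf_mL_m$ in the orthonormal Laguerre polynomials, where $L_1=1-x$. Put $D=x\,d/dx$ and $\ell_m=L_0+\dots+L_{m-1}=L^{(1)}_{m-1}$. The standard relation $DL_m=m(L_m-L_{m-1})=-x\ell_m$ gives

$$\langle\ell_mDf\rangle=-mf_m,\qquad\langle x\ell_mf\rangle=m(f_{m-1}-f_m),\qquad\langle x\ell_m\ell_j\rangle=m\delta_{mj}.\tag{D1}$$

For $0<u<1$, the Hille–Hardy formula [23] reads

$$k_u(x,y):=\sum_{m\ge1}\frac{u^m}m\ell_m(x)\ell_m(y)=\frac{u\,e^{-(x+y)u/(1-u)}}{(1-u)\sqrt{uxy}}\,I_1\Big(\frac{2\sqrt{uxy}}{1-u}\Big),$$

where $I_1$ is the modified Bessel function. Thus $k_u\ge0$. By the Laguerre generating function, its average over $y$ is $(1-e^{-xu/(1-u)})/x$.

For a positive measure $\mu$ on $(0,1)$ whose moments satisfy $\sum_{m\ge1}\mu_m/m<\infty$, define

$$W_\mu(x)=\int\frac{1-e^{-xu/(1-u)}}x\,\mu(du).$$

Then $\langle W_\mu f\rangle=\sum_{m\ge1}(\mu_m/m)\langle\ell_mf\rangle$. The bilinear form

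$$B(f,g)=\langle W_\mu fg\rangle-\sum_{m\ge1}\frac{\mu_m}m\langle\ell_mf\rangle\langle\ell_mg\rangle$$

is positive semidefinite, since $2B(f,f)=\int\langle k_u(x,y)[f(x)-f(y)]^2\rangle\,\mu(du)$.

By Eq. (D1), $B(x,f)=-\sum_{m\ge1}(\mu_m-\mu_{m+1})f_m$. The Cauchy–Schwarz inequality for $B$ therefore gives

$$\langle W_\mu f^2\rangle\ge\sum_{m\ge1}\frac{\mu_m}m\langle\ell_mf\rangle^2+\frac{\big[\sum_{m\ge1}(\mu_m-\mu_{m+1})f_m\big]^2}{\mu_1-\mu_2}.\tag{D2}$$

We use two weights:

- $W_0$ belongs to $\mu(du)=du/u$, with $\mu_m=1/m$.
- $W$ belongs to $\mu(du)=-\log u\,du/(1-u)$, with $\mu_m=\zeta_m:=\sum_{j>m}j^{-2}$.

Since $\langle W_0f\rangle=\sum_{m\ge0}\zeta_mf_m$ and $\langle WDf\rangle=-\sum_{m\ge1}\zeta_mf_m$,

$$\langle WDf\rangle=\langle(\zeta-W_0)f\rangle.\tag{D3}$$

### 2. First inequality

For every polynomial $f$,

$$\big\langle2W\,D^2f\,(Df-D^2f)\big\rangle\le\zeta f_1^2-\sum_{m\ge1}f_m^2.\tag{D4}$$

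To prove this, put $a=Df$, so that $a_0=-f_1$. By Eq. (D3) applied to $a^2$, the right side minus the left side equals

$$\mathcal D=\langle W_0a^2\rangle-\sum_{m\ge1}f_m^2+2\langle W(Da)^2\rangle-\zeta\sum_{m\ge1}a_m^2.$$

Apply Eq. (D2) to $(W_0,a)$ and to $(W,Da)$. With $b_m=a_m/[m(m+1)]$ and $d_m=2m\zeta_m-\zeta$, this gives

$$\mathcal D\ge2X^2+8Y^2+\sum_{m\ge1}d_ma_m^2,$$

$$X=\sum_{m\ge1}b_m,\qquad Y=\frac{b_1}2-\sum_{m\ge2}\frac{2m+1}{m+1}\,b_m.$$

The $d_m$ increase, because $\zeta_m>1/(m+1)$. The first three satisfy

$$4d_1=4(\zeta-2)>-\tfrac32,\qquad36d_2=36(3\zeta-5)>-\tfrac52,\qquad d_3=5\zeta-\tfrac{49}6>\tfrac1{20}.$$

Let $s=\sum_{m\ge2}b_m$ and $t=\sum_{m\ge3}|b_m|$. Since $\sum_{m\ge3}[m(m+1)]^{-2}=2\zeta-\frac{59}{18}<\frac1{80}$, we have $\sum_{m\ge3}d_ma_m^2\ge4t^2$.

Next, $|Y-(b_1/2-5s/3)|\le t/3$. Cauchy–Schwarz therefore gives $8Y^2+\frac25t^2\ge\frac{12}5(b_1/2-5s/3)^2$. Together with $X=b_1+s$, this yields

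$$\mathcal D\ge\big(\tfrac{13}5-\tfrac32\big)b_1^2+\tfrac{26}3s^2+\tfrac{18}5t^2-\tfrac52b_2^2.$$

Finally, $b_2^2\le(|s|+t)^2\le\frac25\big(\frac{26}3s^2+\frac{18}5t^2\big)$, because $\frac3{26}+\frac5{18}<\frac25$. Hence $\mathcal D\ge0$.

### 3. Second inequality

Put $V=\sqrt{2W}$, and let $e_0=0$, $e_1=15/14$ and $e_m=4/13$ for $m\ge2$. For every polynomial $f$,

$$\langle V(Df)^2\rangle\ge\sum_me_mf_m^2.\tag{D5}$$

We first bound $1/V$. Exchanging integrals in the definition of $W$ gives

$$W=\sum_{k\ge1}k^{-2}\chi_k,\qquad\chi_k(x)=\int_0^\infty\frac{e^{-sx}\,ds}{(1+s)^k}=\Big\langle\frac1{x+E_1+\dots+E_k}\Big\rangle.$$

By Cauchy–Schwarz, $2W'^2\le WW''$. So $1/W$ is concave, and so is $1/V$.

We estimate the tangent at $x=1$, using $k\chi_{k+1}=1-x\chi_k$ and $\chi_k'=\chi_k-\chi_{k-1}$. Here $\chi_0(1)=1$, and $\chi_1(1)=0.596347\ldots$ is the Gompertz constant. To five decimals, $\chi_2(1),\dots,\chi_6(1)$ are

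$$0.40365,\quad0.29817,\quad0.23394,\quad0.19151,\quad0.16170.$$

The first six terms of $W(1)$ sum to $0.7571\ldots$. Since $1/(k+1)\le\chi_k(1)\le1/k$, the remainder lies between $0.010$ and $0.014$. The first six terms of $-W'(1)$ sum to $0.4700\ldots$, and the remainder lies between $0$ and $\chi_6(1)/49$. Thus

$$0.767\le W(1)\le0.772,\qquad0.470\le-W'(1)\le0.474.$$

At $x=1$, the function $1/V$ has value at most $0.8074$ and slope in $[0.2449,0.25]$. By concavity,

$$\frac1{V(x)}\le\frac9{16}+\frac x4.\tag{D6}$$

For a finite sequence $(\phi_m)_{m\ge1}$, put

$$\alpha=-\sum_m\frac{\phi_m}m\ell_m,\qquad\sigma_i=\sum_{m>i}\frac{\phi_m}m,\qquad\Sigma=\sum_{m\ge2}\phi_m^2.$$

Then $\langle\alpha^2\rangle=\sum_{i\ge0}\sigma_i^2$ and $\langle x\alpha^2\rangle\le\phi_1^2+\Sigma/2$.

The numbers $c_m=\frac34m+\frac9{32}$ satisfy $c_m^2\le\frac9{16}(m^2+c_m)$. Since $\phi_m=m(\sigma_{m-1}-\sigma_m)$,

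$$\phi_m^2+c_m\sigma_m^2\ge\frac{m^2c_m}{m^2+c_m}\,\sigma_{m-1}^2\ge\big(c_{m-1}+\tfrac3{16}\big)\sigma_{m-1}^2.$$

Summing over $m\ge2$ gives the Hardy-type inequality

$$\Sigma\ge\tfrac{33}{32}\sigma_1^2+\tfrac3{16}\sum_{i\ge1}\sigma_i^2.$$

Also $\sigma_0^2=(\phi_1+\sigma_1)^2\le\frac{17}{14}\phi_1^2+\frac{17}3\sigma_1^2$. Hence $\langle\alpha^2\rangle\le\frac{17}{14}\phi_1^2+\frac{544}{99}\Sigma$, and Eq. (D6) gives

$$\langle\alpha^2/V\rangle\le\tfrac{209}{224}\phi_1^2+\tfrac{283}{88}\Sigma\le\sum_{m\ge1}\phi_m^2/e_m.$$

Choose $\phi_m=e_mf_m$. By Eq. (D1), $\langle\alpha Df\rangle=\sum_me_mf_m^2$. The inequality $\langle\alpha Df\rangle^2\le\langle\alpha^2/V\rangle\langle V(Df)^2\rangle$ now proves Eq. (D5).

### 4. Several variables

Write $D_k=x_k\partial_k$, $V_k=V(x_k)$ and $H_{jk}=D_jD_kF$. Define

$$T(F)=\sum_k\big\langle V_k^2H_{kk}(D_kF-H_{kk})\big\rangle-\sum_{j\ne k}\big\langle V_jV_kH_{jk}^2\big\rangle.$$

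Let $F=\sum_{\mathbf m}F_{\mathbf m}\prod_kL_{m_k}(x_k)$ be any polynomial. For a multi-index $\mathbf m$, let $d$ be the number of nonzero entries and $p$ the number of entries equal to one. Apply Eq. (D4) in each variable, and Eq. (D5) successively in each pair of variables. This gives

$$T(F)\le\sum_{\mathbf m}F_{\mathbf m}^2\Big[\zeta p-d-\sum_{j\ne k}e_{m_j}e_{m_k}\Big].$$

The bracket is $0$ for $d=0$ and $\zeta p-1$ for $d=1$.

For $d\ge2$, note that $2e_1^2\ge2\zeta-1$ and $2e_1e_2\ge\zeta-1$. Every pair of nonzero entries therefore satisfies

$$2e_{m_j}e_{m_k}\ge\zeta(1_{m_j=1}+1_{m_k=1})-1.$$

Summing over these pairs and dividing by $d-1\ge1$ shows that $\sum_{j\ne k}e_{m_j}e_{m_k}\ge\zeta p-d/2$. The bracket is then at most $-d/2\le-1$. Consequently,

$$T(F)\le\zeta\sum_k\operatorname{Cov}(F,x_k)^2-\operatorname{Var}F.\tag{D7}$$

This extends to functions that are smooth on $[0,\infty)^n$ with all derivatives of polynomial growth. Repeated integration by parts with the Laguerre operator shows that their coefficients decay faster than any power. Moreover, $\langle WL_m^2\rangle$ is bounded in $m$, because $|L_m|\le e^{x/2}$ and $W$ is integrable near zero and bounded elsewhere. The truncated expansions therefore converge in every term of Eq. (D7).

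Now let such a smooth $F$ satisfy the hypotheses of Theorem 3. Convexity in the logarithms says that $H$ is positive semidefinite. Concavity says that

$$\operatorname{diag}(D_kF)-H=-(x_jx_k\partial_j\partial_kF)_{jk}$$

is positive semidefinite. With $\mathbf V=\operatorname{diag}(V_k)$, it follows that

$$T(F)=\big\langle\operatorname{tr}\big[\mathbf VH\mathbf V\,(\operatorname{diag}(D_kF)-H)\big]\big\rangle\ge0.$$

Equation (D7) gives Eq. (10) for this $F$.

For general $F$, average $F\big((x_1+\epsilon)e^{v_1},\dots,(x_n+\epsilon)e^{v_n}\big)$ over a smooth density of $v$ supported in $[-\epsilon,\epsilon]^n$. The result $F_\epsilon$ satisfies the hypotheses, since $\log(e^y+\epsilon)$ is convex and $F$ is nondecreasing.

The function $F$ lies below an affine function of $x$ and above an affine function of $\log x$. Hence $F_\epsilon$ is smooth on $[0,\infty)^n$ with derivatives of polynomial growth, and $F_\epsilon\to F$ in $L^2$ by dominated convergence. Equation (10) passes to the limit. ∎
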